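# Logarithmic Regret for Cost-Sensitive Inference Offloading under Fluctuating Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge device classifies a stream of samples with unequal false-positive and false-negative costs, and it learns a sample's label only by paying to offload it. The H2T2 policy has $O(T^{2/3})$ regret against the best fixed pair of confidence thresholds. It is shown the offloading price before it acts, but its action does not depend on that price. We ask what this unused information is worth.

When prices are i.i.d., it can reduce the minimax regret from $\Theta(T^{2/3})$ to $\Theta(\log T)$, even though scores and labels remain adversarial. Apart from the case of free offloading, logarithmic regret is attainable exactly when the price, capped at half the harmonic mean of the two error costs, is not constant. For every such price distribution, with quantile function $Q$, the minimax regret has order $1+\int_{1/T}^1Q(r)\,dr/r$. For prices spread uniformly over a width $s$ below the cap and away from zero, and $n\le s\sqrt T$ score levels, it has order $(n/s)\log(2+s^2T/n^2)$. The logarithmic rate needs no knowledge of the price distribution. We also give a multiclass extension.

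## 1 Introduction

The cost of consulting a remote model changes from one sample to the next, because it depends on channel quality and server load. A camera that is unsure whether it has seen an intruder may reasonably ask the server when the link is good, and decide alone when it is poor. Each request also returns a label, so the price governs both the current decision and what the device learns.

Moothedath et al. (2026) study this trade-off in the hierarchical inference (HI) framework. A local deep learning model (LDL) scores each sample. The device then predicts 0, predicts 1, or offloads to a remote model (RDL). For a calibrated LDL, they derive two optimal thresholds that move with the current price. For an arbitrary LDL, they propose H2T2 and prove $O(T^{2/3})$ regret against the best fixed thresholds.

H2T2 uses the current price only in its weight update, after it has acted. We therefore ask: **how much regret can be saved by looking at the price first?**

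We keep their losses, feedback, benchmark and adversarial data. Our added assumption is that prices are i.i.d. and independent of the data. Some assumption is needed, since a constant positive price already forces regret $\Omega(\sqrt T)$.

### 1.1 Related Works

Single-threshold online HI was developed by Moothedath, Champati and Gross (2024) and Al-Atat et al. (2024), with polynomial regret bounds. Chattopadhyay et al. (2025) obtain $O(\log T)$ regret when each confidence level has a fixed probability of a correct inference. Their constants grow as the gaps between error probabilities and the mean price shrink. Agarwal, Sutar and Moharir (2026) obtain $O(\log T)$ regret for asymmetric costs, also with an unknown accuracy at each level. Our bounds involve no label model and no gaps.

The closest idea is that of Neu and Zhivotovskiy (2020). They obtain constant regret by turning disagreement among experts into abstention, whose discount cancels the variance term of Hedge. Their experts cannot abstain, and every label is revealed. Here the experts can offload and labels must be bought. Hints also give fast adversarial rates under full feedback (Dekel et al. 2017; Bhaskara et al. 2023). Those hints concern the adversary's move, whereas our price says nothing about the label.

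Our feedback is a form of apple tasting (Helmbold, Littlestone and Long 2000). The proofs adapt several known tools:

- log-barrier regularisation (Foster et al. 2016), which Mitra and Gopalan (2019) combine with entropy for label-efficient prediction;
- loss corrections that create negative regret terms (Steinhardt and Liang 2014);
- the stability of the exponential mechanism (McSherry and Talwar 2007; Bassily et al. 2016);
- the two-point $T^{2/3}$ lower-bound argument for paid feedback (Cesa-Bianchi, Lugosi and Stoltz 2006).

### 1.2 Our Contributions

- We give a price-aware two-threshold policy, PA2T, with logarithmic regret on every sequence of scores and labels (Theorem 1 and Corollary 1).
- We prove lower bounds that match it in the horizon, the number of score levels and the spread of the price (Theorem 2 and Corollary 2).
- We show that ignoring the current price forces regret $\Omega(\sqrt T)$, and $\Omega(T^{2/3})$ when the mean price is high (Theorem 3).
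- We identify all price distributions that permit $o(\sqrt T)$ regret, and determine the minimax rate for each (Theorem 4).
- We extend the logarithmic bound to multiclass cost matrices (Theorem 5).

| Work | Labels | Feedback | Benchmark may offload | Regret in $T$ |
|---|---|---|---|---|
| H2T2 | adversarial | on offload | yes | $O(T^{2/3})$ |
| Stochastic HI | stochastic | on offload | yes | $O(\log T)$ |
| Neu and Zhivotovskiy | adversarial | full | no | $O(1)$ |
| PA2T, fluctuating prices | adversarial | on offload | yes | $O(\log T)$ |

All proofs are in the appendix.

## 2 Problem Setting

**Inference Task.** An oblivious adversary fixes scores $f_t$ and RDL labels $y_t\in\{0,1\}$ for $t=1,\dots,T$, where $T\ge2$ is known. Scores have $b\ge1$ bits, and we number their $n=2^b$ levels $1,\dots,n$. Prices $\beta_t\in[0,1]$ are drawn i.i.d. from a distribution $F$ with mean $\mu$. The policy sees $(f_t,\beta_t)$ and acts. It observes $y_t$ only if it offloads.

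**Loss Function.** Offloading costs $\beta_t$. Predicting 0 or 1 costs, respectively,
$$c_0(y)=\delta_{-1}y,\qquad c_1(y)=\delta_1(1-y),\qquad \delta_{-1},\delta_1\in(0,1].$$
Write $\Delta_0=\delta_{-1}$ and $\Delta_1=\delta_1$. The policy's loss in round $t$ is $l_t$, and $L_T=\sum_tl_t$.

### 2.1 Threshold-based Policies and Performance Metric

Let $N=n+1$ and $\Theta=\{(\theta_l,\theta_u):1\le\theta_l\le\theta_u\le N\}$. The fixed policy $\vec\theta\in\Theta$ predicts 0 if $f_t<\theta_l$, predicts 1 if $f_t\ge\theta_u$, and otherwise offloads. Its losses are $\hat l_t(\vec\theta)$ and $\hat L_T(\vec\theta)=\sum_t\hat l_t(\vec\theta)$. The regret is
$$R_T=\mathbb E\Big[L_T-\min_{\vec\theta\in\Theta}\hat L_T(\vec\theta)\Big].$$
The expectation is over the prices and the policy's coins. The minimum is inside it, so the benchmark is chosen knowing the realised prices. The minimax regret $R_T^*$ is the infimum, over policies that may know $F$, of the largest $R_T$ over all score and label sequences.

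## 3 The Value of Seeing the Price

Define
$$\gamma=\frac{\delta_1\delta_{-1}}{\delta_1+\delta_{-1}},\qquad a_i=\frac{\gamma}{\Delta_i}.$$
Moothedath et al. (2026) observe that their calibrated rule never offloads at prices above $\gamma$. We have $a_0+a_1=1$ and $a_0c_0(y)+a_1c_1(y)=\gamma$ for both labels.

To **hedge** means to offload if $\beta_t\le\gamma$, and otherwise to predict $i$ with probability $a_i$. For either label, the expected cost of hedging is the *effective price* $\bar\beta_t=\min\{\beta_t,\gamma\}$.

**Definition 1.** Let
$$m=\mathbb E\bar\beta_1,\qquad \sigma=\tfrac12\mathbb E|\bar\beta_1-\bar\beta_2|,\qquad u=\mathbb P(\beta_2\le\bar\beta_1).$$
The price *fluctuates* if $\sigma>0$.

Note that $\sigma\le1/4$ and $u\ge\frac12\mathbb P(\beta_1\le\gamma)$. In particular, $\sigma>0$ implies $u>0$.

We will learn the two thresholds separately. Suppose the first learner recommends predicting 0 with weight $x_0\in[0,1]$, and the second recommends predicting 1 with weight $x_1\in[0,1]$. Set
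$$v_i=\min\{x_i,1-x_i\},\quad \tau=\min_i\frac{x_i}{a_i},\quad z_i=x_i-\tau a_i,\quad q=1-z_0-z_1. \tag{1}$$
Choose a label $\hat y$ with $z_{1-\hat y}=0$. Then $q=1-z_{\hat y}\in[0,1]$. Finally, compare the current price with the previous one:
$$S=\operatorname{sign}(\bar\beta_{t-1}-\bar\beta_t),\qquad \tilde q=q+S\min\{q,1-q\}. \tag{2}$$

**Lemma 1.** *Fix $x_0,x_1$ and $y$. The rule that hedges with probability $\tilde q$, and otherwise predicts $\hat y$, has expected loss at most*
$$m+\sum_{i=0}^1x_i\big(c_i(y)-m\big)-\sigma(v_0+v_1).$$
*Moreover, $\Delta_iv_i\le q$ for $i=0,1$.*

**Remark 1.** The last term is a discount proportional to the learners' uncertainty. It comes from placing offloads in the cheaper rounds, and it holds for either label. We use it to pay for the variance of the loss estimates.

## 4 The PA2T Policy

**Algorithm.** For $\theta\in\{1,\dots,N\}$, let $e_{t,0}(\theta)=\mathbf 1\{f_t<\theta\}$ and $e_{t,1}(\theta)=\mathbf 1\{f_t\ge\theta\}$. Given cumulative estimated losses $G\in\mathbb R^N$, we use the weights
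$$w(\theta)=\frac{\lambda/\eta}{\exp\big(\lambda(G(\theta)-\nu)\big)-1}, \tag{3}$$
where $\nu<\min_\theta G(\theta)$ makes them sum to one. Weights above $\lambda/\eta$ behave like log-barrier weights, and smaller ones decay exponentially.

We run three copies of the learner in rotation. This makes the active copy's state independent of the three latest prices.

> **Algorithm 1: PA2T**, with parameters $\eta,\lambda\in(0,1/16]$.
>
> Each copy starts with $G_0=G_1=0\in\mathbb R^N$. Predict 0 in rounds 1 and 2. In round $t\ge3$, use copy $t\bmod3$.
>
> 1. For $i=0,1$, compute $w_i$ from $G_i$ by (3), and set $x_i=\langle w_i,e_{t,i}\rangle$.
> 2. Compute $q,\hat y,\tilde q$ by (1) and (2). Set $r=\max\{q,8\lambda\}$.
> 3. Draw $\psi\sim\mathrm{Uniform}(0,1)$. Set $O=\mathbf 1\{\beta_t\le\bar\beta_{t-1}\}$ and $Z=O\cdot\mathbf 1\{\psi\le r\}$.
> 4. If $Z=1$, offload. Otherwise, hedge if $\psi\le\tilde q$, and predict $\hat y$ if not.
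> 5. For $i=0,1$, add $d_i\,e_{t,i}$ to $G_i$, where
> $$d_i=\frac Zr\big(c_i(y_t)-\bar\beta_{t-2}\big)+\eta\,O\,(2x_i-1).$$

Step 5 needs the label only when $Z=1$. We attach a subscript $t$ to these variables when the round matters.

**Regret analysis.** The first lemma is a local-norm bound for regularised weights, in a form that we use three times.

Let $k:[0,\infty)\to(0,\infty)$ be continuous, concave and nondecreasing. Let $H$ be continuous on $[0,\infty)$, with $H''(w)=1/(wk(w))$ for $w>0$. For loss vectors $g_t\in\mathbb R^N$, the *$k$-weights* $w_t$ minimise
$$\Big\langle w,\sum_{t'<t}g_{t'}\Big\rangle+\sum_\theta H(w(\theta))$$
over the probability simplex. The choice $k(w)=\eta w+\lambda$ gives (3).

**Lemma 2.** *Suppose that, after a constant is added to all its coordinates, $g_t$ has absolute value at most $M_t$ and vanishes outside a set of $w_t$-weight $v_t$. If $M_tk(v_t)\le1/4$ for all $t$, then for every $\theta$,*
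$$\sum_t\big(\langle w_t,g_t\rangle-g_t(\theta)\big)\le D+2\sum_tv_tk(v_t)M_t^2,$$
*where*
$$D=N\int_0^{1/N}\frac{dw}{k(w)}+\int_{1/N}^1\frac{dw}{wk(w)}.$$

The best thresholds depend on the same prices that select our observations. To handle this dependence, we compare with a random pair $\vec\vartheta=(\vartheta_0,\vartheta_1)\in\Theta$. It is drawn after the game, with probability proportional to $\exp(-\eta\hat L_T(\vec\theta)/10)$.

**Lemma 3.** *We have $\mathbb E\hat L_T(\vec\vartheta)\le\mathbb E\min_{\vec\theta}\hat L_T(\vec\theta)+20\ln N/\eta$. For $t\ge3$ and $i\in\{0,1\}$, writing $e=e_{t,i}(\vartheta_i)$,*
$$\mathbb E\big[(x_{t,i}-e)(c_i(y_t)-\bar\beta_t)\big]\le\frac1u\mathbb E\big[(x_{t,i}-e)d_{t,i}\big]+2\eta\,\mathbb Ev_{t,i}.$$

**Theorem 1.** *If $u>0$, then on every score and label sequence PA2T satisfies*
$$R_T\le2+\frac{20\ln N}{\eta}+\frac{6D}{u}+18\lambda T+\max\{7\eta-\sigma,0\}\,T,$$
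*where*
$$D\le\frac N\eta\ln\Big(1+\frac{\eta}{N\lambda}\Big)+\min\Big\{\frac N\eta,\frac{\ln N}{\lambda}\Big\}. \tag{4}$$

**Corollary 1.** *The following bounds hold with absolute constants.*

*(a) Given any $\sigma_0\in(0,\sigma]$, the choice $\eta=\sigma_0/7$, $\lambda=\min\{1/16,N/(\sigma_0T)\}$ yields*
$$R_T=O\Big(\frac{n}{u\sigma_0}\ln\Big(2+\frac{\sigma_0^2T}{n^2}\Big)\Big).$$

*(b) The choice $\eta=\lambda=\min\{1/16,\sqrt{b/T}\}$ yields $R_T=O(\sqrt{bT}/u)$.*

*(c) A single policy, given no information about $F$, has $R_T=O(n\ln T/(u\sigma))$ for every fluctuating price.*

## 5 Lower Bounds and Minimax Rates

Knowing the price is useless on a score for which one prediction is best at every price. The policy must nevertheless keep checking such a score, in case its labels change. The next bound shows that every score needs a new check each time its number of appearances grows by a constant factor.

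**Theorem 2.** *Suppose $\bar\beta_1\in[\beta_-,\beta_-+s]$ almost surely, where $\beta_-\ge\beta_0>0$ and $s\in[0,1]$. There is $c>0$, depending only on $\beta_0$, such that*
$$R_T^*\ge\begin{cases}c\,\dfrac ns\ln\Big(2+\dfrac{s^2T}{n^2}\Big)&\text{if }n\le s\sqrt T,\\[2mm] c\sqrt T&\text{otherwise.}\end{cases}$$

**Corollary 2.** *(a) Fix the error costs and a fluctuating price bounded away from zero. Then $R_T^*=\Theta(n\ln(2+T/n^2))$, uniformly over $n\le\sqrt T$.*

*(b) Let $F$ be uniform on an interval of width $s$ inside $[\beta_0,\gamma]$, where $\beta_0>0$. If $s\ge n/\sqrt T$, then*
$$R_T^*=\Theta\Big(\frac ns\ln\Big(2+\frac{s^2T}{n^2}\Big)\Big).$$
*Otherwise $R_T^*$ is $\Omega(\sqrt T)$ and $O(\sqrt{bT})$. The constants depend only on $\beta_0$.*

For these uniform prices, the regret is therefore $o(\sqrt T)$ exactly when $s$ is much larger than $2^b/\sqrt T$. In that regime, each extra bit of score resolution nearly doubles it.

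Call a policy *price-blind* if its action in round $t$ does not depend on $\beta_t$. It may use all earlier prices. H2T2 is price-blind.

**Theorem 3.** *If $\mu>0$, every price-blind policy has worst-case regret $\Omega(\sqrt T)$. If $\mu>\gamma$, it has worst-case regret $\Omega(T^{2/3})$.*

For example, take the costs $\delta_1=0.7$ and $\delta_{-1}=1$ used to evaluate H2T2, so that $\gamma\approx0.41$. Let prices be uniform on $[0.3,0.6]$. The optimal regret is $\Theta(T^{2/3})$ among price-blind policies and $\Theta(\log T)$ among all policies.

Prices near zero make checking cheap, and can remove the logarithm as well. The following result covers every distribution.

**Theorem 4.** *Fix $b$, the error costs, and a distribution $F$ with $\mu>0$ and quantile function $Q$. If the price does not fluctuate, then $R_T^*=\Omega(\sqrt T)$. If it fluctuates, then*
$$R_T^*=\Theta\Big(1+\int_{1/T}^1\frac{Q(r)}{r}\,dr\Big).$$

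Uniform prices on $[0,1]$ thus give bounded regret, while $Q(r)=1/\ln(e/r)$ gives $\Theta(\log\log T)$. The policy that attains these rates uses $F$.

## 6 Discussion: Multiclass Classification

Let there be $K\ge2$ classes and $n$ possible quantised score vectors. Predicting $j$ when the label is $i$ costs $C_{ij}\in[0,1]$, with $C_{ii}=0$. Write $C_j$ for column $j$. For a label distribution $p$, let $V_0(p)=\min_jp^\top C_j$, and define
$$\gamma_C=\min\{V_0(p):\text{at least two classes attain }V_0(p)\}.$$
This equals $\gamma$ in the binary case. Let $V_2(p)$ be the second smallest of the numbers $p^\top C_1,\dots,p^\top C_K,\mu$, counted with multiplicity. Put
$$\kappa=\min_p\big[V_2(p)-\mathbb E\min\{V_0(p),\beta_1\}\big].$$

**Theorem 5.** *If $\min\{\beta_1,\gamma_C\}$ is not almost surely constant, then $\kappa>0$. In that case a policy that knows $F$ achieves*
$$\mathbb E\big[L_T-\hat L_T(h)\big]=O(nK\ln T/\kappa^2)$$
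*on every data sequence, for every fixed map $h$ from score vectors to the $K+1$ actions.*

Here the comparator is fixed before the prices are drawn. The bound is useful for coarse quantisers, since $n$ can be exponential in $K$.

## 7 Conclusion

A fluctuating price, seen before the decision, allows logarithmic regret in cost-sensitive HI without a statistical model of the data. We characterised the distributions for which this happens and found the minimax rate for each.

The guarantees hold in expectation, and we have neither optimised the constants nor run experiments. A factor $\sqrt b$ remains between the bounds of Corollary 2(b) when $s<n/\sqrt T$. Temporally correlated prices are also left open.

## Appendix: Proofs

### Proof of Lemma 1

The pair $(\bar\beta_{t-1},\bar\beta_t)$ is exchangeable. Hence $\mathbb ES=0$ and
$$\mathbb E[S\bar\beta_t]=\tfrac12\mathbb E[S(\bar\beta_t-\bar\beta_{t-1})]=-\sigma.$$
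Using $\sum_ia_i(c_i(y)-m)=\gamma-m$, the expected loss is
$$\begin{aligned}
&qm+(1-q)c_{\hat y}(y)-\sigma\min\{q,1-q\}\\
&\qquad=m+\sum_ix_i(c_i(y)-m)-\tau(\gamma-m)-\sigma\min\{q,1-q\}.
\end{aligned}$$
Since $|\bar\beta_1-\bar\beta_2|\le(\gamma-\bar\beta_1)+(\gamma-\bar\beta_2)$, we have $\gamma-m\ge\sigma$.

By symmetry, assume $z_1=0$. Then $x_1=\tau a_1$ and $q=1-x_0+\tau a_0$. Therefore
$$v_0\le q,\qquad v_0\le1-q+\tau a_0,\qquad v_1\le\tau a_1.$$
These give $v_0+v_1\le\min\{q,1-q\}+\tau$, which proves the loss bound. Finally, $\Delta_0v_0\le q$ and $\Delta_1v_1\le\gamma\tau\le a_0\tau\le q$. ∎

### Proof of Lemma 2

Let $B$ denote the Bregman divergence of $H$, summed over coordinates for vectors. Since $H'(0+)=-\infty$, all weights are positive, and $w_1$ is uniform. By optimality, $H'(w_{t+1}(\theta))-H'(w_t(\theta))+g_t(\theta)$ does not depend on $\theta$. For the vertex $\mathbf 1_\theta$, the three-point identity gives
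$$\langle g_t,w_t-\mathbf 1_\theta\rangle=B(\mathbf 1_\theta,w_t)-B(\mathbf 1_\theta,w_{t+1})+\big[\langle g_t,w_t-w_{t+1}\rangle-B(w_{t+1},w_t)\big].$$
The first two terms telescope. The formula $B(a,a')=\int_{a'}^a(a-w)H''(w)\,dw$ shows that $B(\mathbf 1_\theta,w_1)\le D$.

Shift $g_t$ as in the statement, which leaves the bracket unchanged. Coordinates with zero loss contribute at most zero to it. Any other coordinate has weight $\omega\le v_t$ and loss $g$ with $|g|\le M_t$. It contributes at most the supremum of the concave function
$$w\mapsto(\omega-w)g-B(w,\omega).$$
Concavity of $k$ gives $k(2\omega)\le2k(\omega)$, so $H''\ge1/(4\omega k(\omega))$ on $(0,2\omega]$. The derivative of the displayed function at $2\omega$ is therefore at most $|g|-1/(4k(\omega))\le0$. Its supremum is attained on $[0,2\omega]$, where it is at most
$$|w-\omega||g|-\frac{(w-\omega)^2}{8\omega k(\omega)}\le2\omega k(\omega)g^2.$$
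Summing over coordinates bounds the bracket by $2v_tk(v_t)M_t^2$. ∎

### Proof of Lemma 3

Put $\alpha=\eta/10$, and let $\pi$ be the conditional law of $\vec\vartheta$. It minimises expected loss minus $1/\alpha$ times entropy. Its expected loss therefore exceeds the minimum by at most $\ln|\Theta|/\alpha\le20\ln N/\eta$.

Fix $t$ and $i$, drop these subscripts, and write $c=c_i(y_t)$. Let $\mathcal G_t$ be generated by the coins of earlier rounds and all prices except $\beta_{t-2},\beta_{t-1},\beta_t$. The active copy's state is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the variables $O$ and $Z$ have means $u$ and $ur$, and they are independent of $\bar\beta_{t-2}$. Hence
$$\mathbb E[d\mid\mathcal G_t]=u\big(c-m+\eta(2x-1)\big),\qquad\mathbb E\big[|d|\mid\mathcal G_t\big]\le u(1+\eta). \tag{5}$$
Define
$$W=c-\bar\beta_t+\eta(2x-1)-d/u.$$
By (5), $\mathbb E[W\mid\mathcal G_t]=0$ and $\mathbb E[|W|\mid\mathcal G_t]\le3$.

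Define $\pi^\circ$ like $\pi$, but omit the losses of rounds $t-2,t-1,t$. It is $\mathcal G_t$-measurable, and $e^{-3\alpha}\le\pi/\pi^\circ\le e^{3\alpha}$. Write $X(\vec\theta)$ for $x-e_{t,i}(\theta)$, where $\theta$ is the relevant threshold of $\vec\theta$. Since $\mathbb E[W\langle\pi^\circ,X\rangle]=0$,
$$\begin{aligned}
\mathbb E[WX(\vec\vartheta)]&=\mathbb E\big[W\langle\pi-\pi^\circ,X\rangle\big]\le3(e^{3\alpha}-1)\,\mathbb E\langle\pi^\circ,|X|\rangle\\
&\le9\alpha e^{6\alpha}\,\mathbb E|X(\vec\vartheta)|\le\eta\,\mathbb E|X(\vec\vartheta)|.
\end{aligned}$$
Since $X\in\{x,x-1\}$, we have $(2x-1)X=|X|-2x(1-x)$. Substitute the definition of $W$ into the last display. The terms in $|X|$ cancel, and $x(1-x)\le v$ gives the claim. ∎

### Proof of Theorem 1

If $Z=1$ and $\psi\le q$, then $S\ge0$ and $\beta_t\le\gamma$, so the rule of Lemma 1 also offloads. PA2T thus departs from that rule only if $q<\psi\le8\lambda$. Since $\bar\beta_t$ is independent of the active state,
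$$\mathbb El_t\le\mathbb E\Big[\bar\beta_t+\sum_ix_{t,i}(c_i(y_t)-\bar\beta_t)-\sigma\sum_iv_{t,i}\Big]+8\lambda.$$
Because $\beta_t\ge\bar\beta_t$, the comparator satisfies
$$\hat l_t(\vec\vartheta)\ge\bar\beta_t+\sum_ie_{t,i}(\vartheta_i)(c_i(y_t)-\bar\beta_t).$$
Subtracting and applying Lemma 3 gives
$$\mathbb E[l_t-\hat l_t(\vec\vartheta)]\le\sum_i\Big(\frac1u\mathbb E\big[(x_{t,i}-e_{t,i}(\vartheta_i))d_{t,i}\big]+(2\eta-\sigma)\mathbb Ev_{t,i}\Big)+8\lambda. \tag{6}$$

We apply Lemma 2 to each of the six weight vectors, with $k(w)=\eta w+\lambda$. After a shift, the loss vector $d_ie_{t,i}$ is supported on a set of weight $v_i$, and we can take $M=|d_i|$. Since $|c_i(y_t)-\bar\beta_{t-2}|\le\Delta_i$, $\Delta_iv_i\le r$ and $8\lambda\le r$,
$$|d_i|k(v_i)\le(\Delta_i/r+\eta)(\eta v_i+\lambda)\le\eta+\tfrac18+\eta(\eta+\lambda)\le\tfrac14.$$
Also $\mathbb E[d_i^2\mid\mathcal G_t]\le2u(\Delta_i^2/r+\eta^2)$, so
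$$\mathbb E\big[2v_ik(v_i)d_i^2\mid\mathcal G_t\big]\le4u(1+\eta^2)k(v_i)\le5u(\eta v_i+\lambda).$$
Lemma 2 holds on every sample path for all thresholds, and hence for $\vartheta_i$. Summing (6), and charging 2 for the first two rounds, we obtain
$$\mathbb E[L_T-\hat L_T(\vec\vartheta)]\le2+\frac{6D}{u}+18\lambda T+(7\eta-\sigma)\sum_{t\ge3}\mathbb E[v_{t,0}+v_{t,1}].$$
The regret bound follows from $v_{t,0}+v_{t,1}\le1$ and the first part of Lemma 3. For (4), evaluate the first integral in $D$, and use $k(w)\ge\max\{\eta w,\lambda\}$ in the second. ∎

### Proof of Corollary 1

For (a) and (b), substitute the parameters into Theorem 1. When the cap $1/16$ is active, the claimed bound follows from $R_T\le T$.

For (c), predict 0 while accumulating the i.i.d. variables $\frac12|\bar\beta_{2j}-\bar\beta_{2j-1}|$, which have mean $\sigma$. Let $J$ be the number of pairs needed for their sum to reach $\Lambda=8\ln T$. Then start PA2T afresh on any remaining rounds, with $\sigma_0=\Lambda/(2J)$.

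The multiplicative Chernoff bounds give
$$\mathbb P\big(J<\Lambda/(2\sigma)\big)\le e^{-\Lambda/6},\qquad\mathbb P(J>3\Lambda/\sigma)\le e^{-\Lambda/4}.$$
These two events contribute at most 2 to the regret. Outside them, the initial phase costs at most $6\Lambda/\sigma$, and $\sigma/6\le\sigma_0\le\sigma$. The remaining prices are independent of that phase, and the benchmark's total loss is at least the best loss on the remaining rounds. Part (a) completes the proof. ∎

### Facts used in the lower bounds

Fix a policy with worst-case regret $R$.

**(F1)** We have $R\ge m$. To see this, make all labels equal to a single $\mathrm{Bernoulli}(a_0)$ draw. The benchmark loses nothing, while the policy's first action costs at least $m$ in expectation.

**(F2)** Suppose labels are drawn independently. The *excess* of an action is its expected loss given the price, minus the smallest such loss among the three actions. Averaging over the labels shows that the policy's expected total excess is at most $R$ plus that of any fixed $\vec\theta$.

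**(F3)** Consider two such instances that agree up to the end of a window of rounds, except that labels in the window have means $p$ and $p'$. Suppose an event determined by the policy's history at that time has probability at least $3/4$ in the first instance and at most $1/4$ in the second. Then, in the first instance, the expected number of offloads in the window is at least
$$\frac{p'(1-p')}{2(p-p')^2}.$$
Indeed, by Pinsker's inequality the relative entropy between the histories is at least $1/2$. By the chain rule, it equals the expected number of offloads in the window times $\mathrm{kl}(p,p')$, and $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

### Proof of Theorem 2

We prove the first bound with $n$ replaced by any integer $n'$ satisfying $1\le n'\le\min\{n,s\sqrt T\}$. The second bound then follows by enlarging $s$ to $s'=\max\{s,T^{-1/2}\}$ and taking $n'=\lfloor s'\sqrt T\rfloor$. Below, $c$ denotes positive constants that depend only on $\beta_0$.

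*Two label distributions.* Let $\varepsilon=\beta_0s/2$ and $p=(\beta_--\varepsilon)/\delta_{-1}$. Under label mean $p$, predicting 0 is optimal at every price, and both other actions have excess at least $\varepsilon$. Define a second mean $p'$ and an action $a^*$ as follows.

- If $\beta_-+s+\varepsilon\le\gamma$, let $p'=(\beta_-+s+\varepsilon)/\delta_{-1}$, and let $a^*$ be offloading. In this case $\beta_t=\bar\beta_t$ almost surely.
- Otherwise, let $p'=1-(\beta_--\varepsilon)/\delta_1$, and let $a^*$ be predicting 1. In this case $p'-p=(\gamma-\beta_-+\varepsilon)/\gamma$.

In both cases $0<p'-p\le2s/\beta_0$ and $p,p'\in[\beta_0/2,1-\beta_0/2]$. Under $p'$, the action $a^*$ is optimal at every price, and predicting 0 has excess at least $\varepsilon$. Under $p$, the excess of $a^*$ is at most $2s/\beta_0\le A_0\varepsilon$, where $A_0=\lceil4/\beta_0^2\rceil$.

*The null instance.* Present the scores $1,\dots,n'$ in increasing order, in blocks of $M=\lfloor T/n'\rfloor$ rounds. Use score $n'$ in any leftover rounds. All labels have mean $p$. By (F2), the expected number of rounds in which the policy does not predict 0 is at most $R/\varepsilon$.

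Let $A=16(1+A_0)$, $t_0=0$, and $t_i=A^i\lceil R/\varepsilon\rceil$ for $i\ge1$. Let $J\ge0$ be the largest index with $t_J\le M$. Each block contains the disjoint windows $(t_{i-1},t_i]$ for $1\le i\le J$, with time counted from the start of the block. Window $i$ has length at least $t_i/2$.

*Each window must be checked.* Fix window $i$ of block $j$. Let $E$ be the event that the policy predicts 0 in at least half of its rounds. In the null instance, Markov's inequality gives
$$\mathbb P(E^c)\le\frac{4R}{\varepsilon t_i}\le\frac14.$$
Define an alternative instance that agrees with the null until this window starts. From then until round $T$, it uses score $j$ and label mean $p'$. Some fixed threshold pair predicts 0 below score $j$ and plays $a^*$ from score $j$ upward. Its total excess is at most $A_0\varepsilon t_{i-1}$. By (F2),
$$\frac{\varepsilon t_i}{4}\,\mathbb P'(E)\le R+A_0\varepsilon t_{i-1}\le\frac{(1+A_0)\varepsilon t_i}{A},$$
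so $\mathbb P'(E)\le1/4$. By (F3), the policy makes at least $c/s^2$ expected offloads in this window in the null instance.

*Summing over windows.* Each of these offloads has excess at least $\varepsilon$, so $R\ge c(n'/s)J$.

By (F1), $R\ge\beta_0\ge\varepsilon$. The maximality of $J$ then gives $2A^{J+1}R/\varepsilon>M\ge T/(2n')$. With $X=s^2T/n'^2\ge1$, the two bounds combine to
$$R\ge c\,\frac{n'}s\max\{J,XA^{-J}\}\ge c\,\frac{n'}s\ln(2+X).$$
For the last step, either $A^J\le\sqrt X$ and the second entry is at least $\sqrt X$, or $J\ge\max\{1,\ln X/(2\ln A)\}$. ∎

### Proof of Corollary 2

For (a), combine Corollary 1(a) with Theorem 2 for $s=1$. For (b), we have $\sigma=s/6$ and $u=1/2$. Apply Corollary 1(a), Corollary 1(b) and Theorem 2. ∎

### Proof of Theorem 3

A price-blind policy can be run at the constant price $\mu$ by simulating its past prices internally. This preserves its expected loss. Moreover, $\mathbb E\min\hat L_T\le\min\mathbb E\hat L_T$. Its regret is therefore at least the regret of the simulation at constant price $\mu$. Theorem 2 with $s=0$ gives $\Omega(\sqrt T)$.

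Now let $\mu>\gamma$. Use a single score and labels of mean $a_0-\varepsilon$ or $a_0+\varepsilon$, where $\varepsilon=T^{-1/3}$ and $T$ is large. The optimal actions are to predict 0 and 1, respectively. Every other action has excess at least $\gamma\varepsilon$, and offloading has excess at least $\mu-\gamma$.

If $R>\gamma\varepsilon T/8$, we are done. Otherwise, by (F2) and Markov's inequality, the event that the policy predicts 0 in more than $T/2$ rounds satisfies the hypothesis of (F3). Hence $R=\Omega((\mu-\gamma)\varepsilon^{-2})=\Omega(T^{2/3})$. ∎

### Proof of Theorem 4

If $\sigma=0$, the effective price is a positive constant, and Theorem 2 applies with $s=0$. Assume now that $\sigma>0$, and write
$$I=\int_{1/T}^1\frac{Q(r)}r\,dr,\qquad\varphi(r)=\int_0^rQ(r')\,dr'.$$
The function $\varphi$ is convex and nondecreasing. It is the smallest expected payment of any rule that offloads with probability $r$, and
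$$\tfrac r2\,Q(r/2)\le\varphi(r)\le rQ(r)\le r.$$

*Upper bound.* Let $\eta=\sigma/8$ and
$$\rho(w)=\max\{r\in[0,1]:\varphi(r)\le\eta w+\varphi(1/T)\}.$$
This function is continuous, concave and nondecreasing. It satisfies $\rho(w)\ge\max\{1/T,\eta w\}$ on $[0,1]$.

Knowing $F$, the policy can randomise at atoms to obtain a uniform variable $U_t$ with $\beta_t=Q(U_t)$. Run Algorithm 1 with the $k$-weights for $k=\eta\rho$, and with
$$r=\rho(v_0+v_1),\qquad O=1,\qquad Z=\mathbf 1\{U_t\le r\}.$$
Then (5) holds with $u$ replaced by 1, and so does Lemma 3. The forced offloads cost at most $\varphi(r)\le\eta(v_0+v_1)+1/T$ per round, which replaces $8\lambda$ in (6). Since $k(v_i)\le\eta r$,
$$|d_i|k(v_i)\le2\eta\le\tfrac14,\qquad\mathbb E\big[2v_ik(v_i)d_i^2\mid\mathcal G_t\big]\le4\eta v_i(1+\eta^2)\le5\eta v_i.$$
Summing as in Theorem 1, the coefficient of $v_0+v_1$ is $8\eta-\sigma=0$. Thus $R_T\le3+20\ln N/\eta+6D$.

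If $\rho(w)<r$, then $w<\varphi(r)/\eta$. Writing $1/\rho(w)=1+\int_{\rho(w)}^1r^{-2}dr$ and exchanging the integrals gives
$$\int_0^1\frac{dw}{\rho(w)}\le1+\int_{1/T}^1\frac{\varphi(r)}{\eta r^2}\,dr\le1+\frac I\eta.$$
The second integral in $D$ is at most $N/\eta^2$. Hence $R_T=O(N(1+I)/\sigma^2)$.

*Lower bound.* Use a single score. Let $A=1+\lceil6/\gamma\rceil$ and $t_i=A^i\lceil R\rceil$ for $i\ge0$. Let $J$ be the largest index with $t_J\le T$; it exists because $0<R\le T$.

Fix $1\le i\le J$. Compare the all-zero label sequence with the sequence that switches to ones after round $t_{i-1}$. The policy's expected losses on them are at most $R$ and $R+t_{i-1}$.

Run both with the same prices and coins. Let $E$ be the event that the first run makes no offload in $(t_{i-1},t_i]$. On $E$, the runs act identically throughout that window, so each of its rounds costs at least $\gamma$ in one of them. Therefore
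$$\gamma(A-1)t_{i-1}\,\mathbb P(E)\le2R+t_{i-1}\le3t_{i-1},$$
and $\mathbb P(E)\le1/2$.

On the all-zero sequence, the window thus contains at least $1/2$ an offload in expectation. Its length is $\ell\le t_i$, so by convexity these offloads cost at least
$$\ell\,\varphi\big(1/(2\ell)\big)\ge\tfrac14Q\big(1/(4t_i)\big).$$
Summing over windows, and using that $Q\le1$ is nondecreasing,
$$4R\ln A\ge\int_{1/(4t_{J+1})}^{1/(4t_1)}\frac{Q(r)}r\,dr\ge I-\ln\big(4A(R+1)\big).$$
So $I=O(R+1)$. Together with $R\ge m>0$, this gives $R=\Omega(1+I)$. ∎

### Proof of Theorem 5

Let $V(p)=\mathbb E\min\{V_0(p),\beta_1\}$. Then $V(p)\le\min\{V_0(p),\mu\}\le V_2(p)$.

Suppose $V(p)=V_2(p)$. Two of the $K+1$ actions then tie for the smallest expected loss. At least one is a class, so $V(p)=V_0(p)$, which forces $\beta_1\ge V_0(p)$ almost surely. If two classes tie, then $\beta_1\ge\gamma_C$ almost surely. If a class ties with offloading, then $\beta_1\ge\mu$ almost surely, so $\beta_1$ is constant. Both cases contradict the hypothesis. By continuity and compactness, $\kappa>0$.

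Let $\ell(y)=(C_{y1},\dots,C_{yK},\mu)$. Take a positive weight vector $w$ on the actions, and put $v=1-\max_aw(a)>0$. For every $p$,
$$V(p)\le\mathbb E_{y\sim p}\langle w,\ell(y)\rangle-\kappa v.$$
Indeed, every action has expected loss at least $V(p)$, and all but one have expected loss at least $V(p)+\kappa$.

Consider the randomised rules that map the price to an action. Their expected-loss vectors, indexed by $y$, form a bounded convex set, and the best rule for $p$ has expected loss $V(p)$. Apply the minimax theorem to the closure of this set, and approximate. This yields a single rule whose expected loss is at most $\langle w,\ell(y)\rangle-\frac34\kappa v$ for every $y$.

For each score vector, keep separate $k$-weights on the $K+1$ actions, with
$$k(w)=\frac\kappa8\Big(\frac{\kappa w}2+\frac1T\Big).$$
In each round, draw $Z\sim\mathrm{Bernoulli}(r)$ with $r=\kappa v/2+1/T$. Offload if $Z=1$, and otherwise follow the rule above. Update the weights with the unbiased loss vector $Z\ell(y_t)/r$.

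After subtracting the coordinate of the heaviest action, Lemma 2 applies with $M=Z/r$, because $Mk(v)\le\kappa/8$. The term $2vk(v)M^2$ has conditional mean $\kappa v/4$. Beyond the terms $D$, each round therefore contributes at most
$$-\tfrac34\kappa v+r+\tfrac14\kappa v=\frac1T.$$
Applying (4) with $N=K+1$, $\eta=\kappa^2/16$ and $\lambda=\kappa/(8T)$ gives $D=O(K\ln T/\kappa^2)$. Summing over the $n$ score vectors completes the proof. ∎
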